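\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathds{1}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Convergence rates of the extendibility hierarchy\\ for the relative entropy of channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ko{\ss}mann and Wilde [arXiv:2410.16362] approximate the relative entropy from a channel to the entanglement-breaking channels by optimizing over $k$-extendible channels, without a convergence rate. We ask how large $k$ must be if only the input dimension $d$ is known. For every finite-dimensional channel, we prove that the error is at most $(d+1)^2/k$, and that it is $O(\sqrt{d\ln d/k})$ when $k\geq d\ln d$. The first bound has the optimal order in $k$. The second determines the worst-case level needed for constant accuracy up to a factor $O(\ln d)$. Both follow from de Finetti theorems in the completely positive order that do not involve the output dimension. Earlier bounds free of that dimension decayed as $k^{-1/2}$, even in trace distance. In terms of the output dimension $m$ alone, the error is at most $\ln(1+\lfloor m^2/4\rfloor/k)$, and this value is attained whenever $\lfloor m/2\rfloor$ divides $k$. We also obtain a linear monogamy bound for the robustness of entanglement, and an average error of order $1/k$ in quantum Darwinism for single output fragments.
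\end{abstract}

\tableofcontents

\section{Introduction}

The quantum relative entropy $D(\rho\Vert\sigma)\coloneqq\tr[\rho(\ln\rho-\ln\sigma)]$ measures how well two states can be told apart~\cite{Umegaki}. It is set to $+\infty$ if the support of $\rho$ is not contained in that of $\sigma$. Its extension to channels is~\cite{CMW}
\begin{equation}\label{eq:channel-D}
D(\cN\Vert\cM)\coloneqq\sup_{\rho_{RA}}D\big(\cN_{A\to B}(\rho_{RA})\Vert\cM_{A\to B}(\rho_{RA})\big).
\end{equation}
Minimizing~\eqref{eq:channel-D} over a set of free channels $\cM$ gives a measure of the resource contained in $\cN$. If the resource is the ability to preserve entanglement, then the free channels are the entanglement-breaking ones~\cite{HSR}.

Ko{\ss}mann and Wilde~\cite{KW} showed how to approximate such minima by semidefinite programs (SDPs) when the free set has a semidefinite description. Separability has no such description in general~\cite{Fawzi}. They therefore replace the set $\EB$ of entanglement-breaking channels with the larger set $\Ext_k$ of $k$-extendible channels, as in the hierarchy of~\cite{DPS} for states. This leads to the two quantities
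\begin{equation}\label{eq:two-quantities}
D_{\EB}(\cN)\coloneqq\inf_{\cM\in\EB}D(\cN\Vert\cM),
\qquad
D_k(\cN)\coloneqq\inf_{\cM\in\Ext_k}D(\cN\Vert\cM).
\end{equation}
The discretization error of their programs is explicit. Convergence in $k$, on the other hand, is argued by lower semicontinuity~\cite[Sec.~V-B]{KW}, which does not tell us at which level to stop.

A channel with input dimension $d$ preserves at most $\ln d$ units of entanglement, however large its output is. This suggests the question of the present paper: \emph{how does the level needed for a given accuracy depend on the input dimension alone?} We prove that every channel with input dimension $d\geq2$ satisfies
\begin{equation}\label{eq:intro}
D_{\EB}(\cN)-D_k(\cN)\leq\frac{(d+1)^2}{k},
\qquad\text{and}\qquad
D_{\EB}(\cN)-D_k(\cN)\leq114\sqrt{\frac{d\ln d}{k}}\quad\text{if }k\geq d\ln d.
\end{equation}
For the identity channel the difference is at least $\ln(1+(d-1)/k)$. The worst-case error at fixed $d$ is thus of order exactly $1/k$, and the worst-case level for a fixed accuracy lies between $\Omega(d)$ and $O(d\ln d)$. We also treat the case in which only the output dimension $m$ is known. There the worst-case error equals $\ln(1+\lfloor m^2/4\rfloor/k)$ whenever $\lfloor m/2\rfloor$ divides $k$. So the level is nearly linear in the input dimension, but quadratic in the output dimension.

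There are two obstacles to~\eqref{eq:intro}. First, relative entropy is not continuous in its second argument, so closeness of $\Ext_k$ to $\EB$ in norm does not suffice by itself. We prove instead that every $k$-extendible channel is dominated by $1+\delta$ times an entanglement-breaking channel. Second, the standard route to a $1/k$ rate measures coherent states on the extended system and pays for its dimension. Here that system is the output, whose dimension is unrestricted. We avoid this cost in two different ways, one for each bound in~\eqref{eq:intro}.

Let us compare with earlier work. A $k$-extendible state is within trace distance $O(m^2/k)$ of a separable state~\cite{CKMR}. Navascu\'es, Owari, and Plenio~\cite{NOP} give bounds on the robustness of entanglement, which have the same order after purification. De Finetti theorems with linear constraints appear in~\cite{BBFS}, and further ones in the form of operator inequalities in~\cite{YBD}. All of these depend on the dimension of the extended system. Bounds that depend only on $d$ go back to Brand\~ao, Christandl, and Yard~\cite{BCY}, with rate $k^{-1/2}$. For channels they were developed in the study of quantum Darwinism, with rate $k^{-1/3}$ in~\cite{BPH} and $k^{-1/2}$ in~\cite{QR}.

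The strongest such bound that we know, and the work closest to ours, is that of Jeronimo, Wu, and Xu~\cite{JWX}. After purifying the extended systems, their Theorem~1.4 gives trace distance at most $\frac12\sqrt{(d-1)/k}$ for states. Our first bound improves the order in $k$ to the optimal one; in trace distance it is the smaller of the two once $k$ exceeds a constant times $d^3$. Our second bound is weaker than theirs in trace distance. Its content is that almost the same estimate holds as an operator inequality. Converting their trace-distance bound directly into an operator inequality loses a factor $d$, and then needs $k$ of order $d^3$, where we need $d\ln d$.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the main theorem and proves its three bounds. Section~\ref{sec:applications} applies them to the programs of~\cite{KW}, to broadcast channels, and to monogamy. Section~\ref{sec:examples} gives the examples behind the optimality claims, and Section~\ref{sec:conclusion} describes what remains open. Three technical lemmas are in the appendix.

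\section{Preliminaries and notation}\label{sec:notation}

All quantum systems are finite dimensional, and
\begin{equation}
d\coloneqq\dim\cH_A\geq2,\qquad m\coloneqq\dim\cH_B\geq2 .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\lambda_{\max}$ for the largest eigenvalue. Identity tensor factors are often omitted. A bra or ket acts on the system to which it belongs. For example, if $Z$ acts on $AB$ and $a,e\in\cH_A$, then $\langle a|Z|e\rangle$ is an operator on $B$, and $Z|e\rangle$ maps $\cH_B$ to $\cH_A\otimes\cH_B$.

The Choi matrix of a channel $\cM_{A\to B}$ is $\Gamma^{\cM}\coloneqq\sum_{j,l}|j\rangle\langle l|\otimes\cM(|j\rangle\langle l|)$, so that $\tr_B\Gamma^{\cM}=\one_A$. The channel belongs to $\EB$ exactly when $\Gamma^{\cM}$ is separable~\cite{HSR}. It belongs to $\Ext_k$ if some channel $A\to B_1\cdots B_k$ has all $k$ marginals equal to $\cM$. Likewise, a state $\rho_{AB}$ is $k$-extendible if some state on $AB_1\cdots B_k$ has all its $AB_i$ marginals equal to $\rho_{AB}$. Operator monotonicity of the logarithm, applied for each input state, gives
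\begin{equation}\label{eq:domination}
\Gamma^{\cM}\leq c\,\Gamma^{\cE}\quad\Longrightarrow\quad D(\cN\Vert\cE)\leq D(\cN\Vert\cM)+\ln c .
\end{equation}

For a Hermitian operator $H$ on $AB_1\cdots B_k$, its \emph{product value} $h(H)$ is the maximum of its expectation over unit vectors $a\otimes u_1\otimes\cdots\otimes u_k$. For any operator $Z$ on $AB$, put
\begin{equation}
\|Z\|_\times\coloneqq\max_{\|a\|=\|e\|=1}\big\|\langle a|Z|e\rangle\big\| .
\end{equation}
If $X\geq0$ acts on $AB$ and $h(X)\leq1$, then
\begin{equation}\label{eq:powers}
\|X\|\leq d,\qquad\|X^j\|_\times\leq d^{\,j-1}\quad(j\geq1).
\end{equation}
Indeed, $\|X^{1/2}|e\rangle\|\leq1$ for every unit vector $e$. A unit vector $\sum_l|l\rangle\otimes\varphi_l$ is therefore mapped by $X^{1/2}$ to a vector of norm at most $\sum_l\|\varphi_l\|\leq\sqrt d$. The second bound follows by writing $X^j=X^{1/2}X^{j-1}X^{1/2}$.

\section{Main result: Convergence rates of the hierarchy}\label{sec:main}

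\begin{theorem}[Error at level $k$]\label{thm:main}
Let $k\geq1$, and let $\delta$ be any of the following numbers:
\begin{equation}
\text{\textup{(a)}}\ \ \frac{(d+1)^2}{k},\qquad
\text{\textup{(b)}}\ \ 114\sqrt{\frac{d\ln d}{k}}\ \text{ provided that }k\geq d\ln d,\qquad
\text{\textup{(c)}}\ \ \frac{\lfloor m^2/4\rfloor}{k}.
\end{equation}
For every $\cM_{A\to B}\in\Ext_k$ there is an $\cE_{A\to B}\in\EB$ such that
\begin{equation}\label{eq:main-order}
\Gamma^{\cM}\leq(1+\delta)\,\Gamma^{\cE}.
\end{equation}
Consequently, every channel $\cN_{A\to B}$ satisfies
\begin{equation}\label{eq:main-gap}
0\leq D_{\EB}(\cN)-D_k(\cN)\leq\ln(1+\delta).
\end{equation}
Also, every $k$-extendible state $\rho_{AB}$ satisfies $\rho_{AB}\leq(1+\delta)\sigma_{AB}$ for some separable state $\sigma_{AB}$.
\end{theorem}

Eq.~\eqref{eq:main-gap} follows from~\eqref{eq:main-order}, \eqref{eq:domination}, and $\EB\subseteq\Ext_k$. Since~\eqref{eq:domination} holds input by input, \eqref{eq:main-gap} remains true if both quantities are defined with the same energy constraints, as in~\cite{KW}. Furthermore, \eqref{eq:main-order} says that $\cE=(\cM+\delta\cM')/(1+\delta)$ for some channel $\cM'$, so that $\frac12\|\cM-\cE\|_\diamond\leq\delta/(1+\delta)$.

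\subsection{Preliminary comments on the reduction to an eigenvalue problem}

We first remove the trace-preservation constraint. Its Lagrange multiplier is an operator on $A$, which can be absorbed by a congruence at no cost.

\begin{lemma}\label{lem:reduction}
Let $c\geq1$. Suppose that $\lambda_{\max}\big(\sum_{i=1}^kX_{AB_i}\big)\leq ck$ for every $X_{AB}\geq0$ with $h(X)\leq1$. Then every $\cM\in\Ext_k$ satisfies $\Gamma^{\cM}\leq c\,\Gamma^{\cE}$ for some $\cE\in\EB$, and every $k$-extendible state satisfies $\rho\leq c\,\sigma$ for some separable state $\sigma$.
\end{lemma}

\begin{proof}
Evaluating the hypothesis in an extension shows that
\begin{equation}\label{eq:test}
\tr[X\rho]\leq c\,h(X)\qquad\text{for all }X\geq0\text{ and all $k$-extendible states }\rho .
\end{equation}
The set $\{c\,\Gamma^{\cE}-Y:\cE\in\EB,\ Y\geq0\}$ is closed and convex. If it does not contain $\Gamma^{\cM}$, then a separating hyperplane gives $X\geq0$ with $\tr[X\Gamma^{\cM}]>c\max_{\cE\in\EB}\tr[X\Gamma^{\cE}]$. By Lemma~\ref{lem:duality}, there is a $Q$ such that $h(X-Q\otimes\one)\leq0$ and $\tr[X\Gamma^{\cM}]>c\tr Q$. Necessarily $Q\geq0$, and by adding a small multiple of the identity we may assume $Q>0$.

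Then $X'\coloneqq Q^{-1/2}XQ^{-1/2}$ has $h(X')\leq1$. The state $\rho\coloneqq Q^{1/2}\Gamma^{\cM}Q^{1/2}/\tr Q$ is $k$-extendible and has $\tr[X'\rho]>c$. This contradicts~\eqref{eq:test}. For states, the same separation argument contradicts~\eqref{eq:test} directly.
\end{proof}

Parts (a), (b), and (c) of Theorem~\ref{thm:main} thus follow from Theorems~\ref{thm:rate}, \ref{thm:level}, and~\ref{thm:output} below, respectively.

\subsection{Optimal order in the level}

The first bound says that a product state comes within $(d+1)^2$ of the top eigenvalue of a star-shaped Hamiltonian with normalized interactions, regardless of the number and sizes of its leaves. We borrow from~\cite{JWX} the idea of choosing a product vector that maximizes the overlap with a top eigenvector and using the second-order condition there. The new step is to weight the overlap by the energy deficit of the product vector.

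\begin{theorem}[Product approximation on a star]\label{thm:rate}
Let $H=H_0+\sum_{i=1}^kH_i$, where $H_0$ is Hermitian on $A$ and $H_i$ is Hermitian on $AB_i$. Suppose that $0\leq\langle a|H_i|a\rangle\leq\one_{B_i}$ for all unit vectors $a\in\cH_A$ and all $i\geq1$. Then
\begin{equation}
\lambda_{\max}(H)\leq h(H)+(d+1)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda\coloneqq\lambda_{\max}(H)-h(H)$ and assume $\Lambda>0$. Let $K\coloneqq\lambda_{\max}(H)\one-H$, and choose $\Psi\neq0$ with $K\Psi=0$. For a product $u=u_1\otimes\cdots\otimes u_k$ of unit vectors, define
\begin{equation}
P(u)\coloneqq\langle u|K|u\rangle,\qquad
v(u)\coloneqq\langle u|\Psi\rangle\in\cH_A,\qquad
f(u)\coloneqq\langle v(u)|P(u)|v(u)\rangle .
\end{equation}
By the definition of $h(H)$, we have $P(u)\geq\Lambda\one_A$. Product vectors span the space, so the maximum of $f$ is positive. Fix a maximizer $u$, rescale $\Psi$ so that $f(u)=1$, and abbreviate $P=P(u)$ and $v=v(u)$. Then
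\begin{equation}\label{eq:normalization}
\|P^{1/2}v\|=1,\qquad\|v\|^2\leq1/\Lambda .
\end{equation}

Let $\mathcal T\coloneqq\bigoplus_iu_i^\perp$. It embeds isometrically into $\cH_{B_1\cdots B_k}$ through
\begin{equation}
\xi=(\xi_i)_i\ \longmapsto\ \hat\xi\coloneqq\sum_iu_1\otimes\cdots\otimes\xi_i\otimes\cdots\otimes u_k .
\end{equation}
For $\xi\in\mathcal T$, set
\begin{align}
G(\xi)&\coloneqq\langle u|K|\hat\xi\rangle=-\sum_i\langle u_i|H_i|\xi_i\rangle,&
w(\xi)&\coloneqq\langle\hat\xi|\Psi\rangle,\\
g(\xi)&\coloneqq P^{-1/2}G(\xi)^\dagger v,&
y(\xi)&\coloneqq P^{1/2}w(\xi)+g(\xi).
\end{align}
We bound $g$, then $y$, and then use the eigenvalue equation.

\emph{Step 1.} Fix a unit vector $a\in\cH_A$. Let $R_i\coloneqq\langle a|H_i|a\rangle$, $r_i\coloneqq\langle u_i|R_i|u_i\rangle$, and $t_i\coloneqq\lambda_{\max}(R_i)$. Since $0\leq R_i\leq t_i\leq1$, the component of $R_iu_i$ orthogonal to $u_i$ has squared norm
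\begin{equation}
\langle u_i|R_i^2|u_i\rangle-r_i^2\leq r_i(t_i-r_i)\leq t_i-r_i .
\end{equation}
Write $p\coloneqq\langle a|P|a\rangle$. Because $\langle a|H_0|a\rangle+\sum_it_i\leq h(H)$, we have $\sum_i(t_i-r_i)\leq p-\Lambda$. The Cauchy--Schwarz inequality and $p\geq2\sqrt{\Lambda(p-\Lambda)}$ now give
\begin{equation}
|\langle a|G(\xi)|a\rangle|\leq\sqrt{p-\Lambda}\,\|\xi\|\leq\frac{\|\xi\|}{2\sqrt\Lambda}\,\langle a|P|a\rangle .
\end{equation}
So $P^{-1/2}G(\xi)P^{-1/2}$ has numerical radius at most $\|\xi\|/(2\sqrt\Lambda)$. The operator norm is at most twice the numerical radius. Together with~\eqref{eq:normalization}, this yields
\begin{equation}\label{eq:g}
\|g(\xi)\|\leq\|\xi\|/\sqrt\Lambda .
\end{equation}

\emph{Step 2.} Fix $\xi\in\mathcal T$, and let $u(z)\coloneqq\bigotimes_i(u_i+z\xi_i)$ for $z\in\mathbb C$. With $G=G(\xi)$, $w=w(\xi)$, and some vector $w'$, we have
\begin{align}
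\|u(z)\|^2&=1+|z|^2\|\xi\|^2+O(|z|^4),\\
v_z\coloneqq\langle u(z)|\Psi\rangle&=v+\bar zw+\bar z^2w'+O(|z|^3),\\
P_z\coloneqq P\big(u(z)/\|u(z)\|\big)&=P+zG+\bar zG^\dagger+|z|^2S+O(|z|^3),
\end{align}
where
\begin{equation}
S=\sum_i\Big(\|\xi_i\|^2\langle u_i|H_i|u_i\rangle-\langle\xi_i|H_i|\xi_i\rangle\Big)\geq-\|\xi\|^2\one_A .
\end{equation}
Maximality of $u$ says that $\langle v_z|P_z|v_z\rangle\leq\|u(z)\|^2$. We average this inequality over the phase of $z$ and compare the coefficients of $|z|^2$, obtaining
\begin{equation}
\langle w|P|w\rangle+2\re\langle v|G|w\rangle\leq\|\xi\|^2-\langle v|S|v\rangle\leq(1+1/\Lambda)\|\xi\|^2 .
\end{equation}
The left-hand side equals $\|y(\xi)\|^2-\|g(\xi)\|^2$. Hence, by~\eqref{eq:g},
\begin{equation}\label{eq:y}
\|y(\xi)\|\leq\sqrt{1+2/\Lambda}\,\|\xi\| .
\end{equation}

\emph{Step 3.} The map $g\colon\mathcal T\to\cH_A$ is conjugate linear, so its kernel has codimension at most $d$. Choose an orthonormal basis $(\xi^\alpha)_\alpha$ of $\mathcal T$ in which $g(\xi^\alpha)\neq0$ for at most $d$ indices. Each term of $K$ acts on at most one $B_i$, so the range of $K|u\rangle$ lies in $\cH_A\otimes(\mathbb Cu\oplus\hat{\mathcal T})$. Therefore
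\begin{equation}
0=\langle u|K|\Psi\rangle=Pv+\sum_\alpha G(\xi^\alpha)w(\xi^\alpha).
\end{equation}
Taking the inner product with $v$ and using~\eqref{eq:g} and~\eqref{eq:y}, we find that
\begin{equation}\label{eq:closing}
1=\sum_\alpha\big\langle g(\xi^\alpha)\big|g(\xi^\alpha)-y(\xi^\alpha)\big\rangle\leq d\,\frac{1+\sqrt{\Lambda+2}}{\Lambda}.
\end{equation}
The right-hand side decreases in $\Lambda$. At $\Lambda=(d+1)^2$ it is at most $d\,\big(d+2+\frac1{d+1}\big)/(d+1)^2<1$. Thus $\Lambda<(d+1)^2$.
\end{proof}

The weight $P$ is what removes $k$ from~\eqref{eq:closing}. The norm of $G(\xi)$ can be of order $\sqrt k\,\|\xi\|$, but Step~1 shows that $G(\xi)$ is large only in directions of $\cH_A$ where the energy deficit is large too.

\subsection{A level nearly linear in the input dimension}

Theorem~\ref{thm:rate} gives a small error only when $k\gg d^2$. The next theorem reaches down to $k\gg d\ln d$. The operators in it are normalized on product vectors, and their operator norms can be as large as $d$.

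\begin{theorem}[Eigenvalue bound at a nearly linear level]\label{thm:level}
Let $X_i\geq0$ act on $AB_i$, with $h(X_i)\leq1$ for $1\leq i\leq k$. If $k\geq d\ln d$, then
\begin{equation}
\lambda_{\max}\Big(\sum_{i=1}^kX_i\Big)\leq k+114\sqrt{kd\ln d}.
\end{equation}
\end{theorem}

The plan is to let the system $A$ pass through the systems $B_i$ in blocks of size $d$, and to follow it with a classical vector. Each block then has to reveal one column of an operator-valued matrix, which has $d$ entries instead of $d^2$. The following norm keeps track of this. It is built from the maximal operator space structure on $\cH_A$ (see~\cite{Paulsen}).

Call a linear map $T$ from $\cH_A$ to the operators on some finite-dimensional Hilbert space \emph{admissible} if $\|T(a)\|\leq\|a\|$ for all $a$. For $S\subseteq\{1,\ldots,k\}$, let $B_S$ denote the systems $B_i$ with $i\in S$. For an operator $Z$ on $AB_S$, define
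\begin{equation}
(T*Z)(e)\coloneqq\sum_{j=1}^dT(|j\rangle)\otimes\langle j|Z|e\rangle,
\qquad
\nu(Z)\coloneqq\sup_{T\text{ admissible},\ \|e\|=1}\|(T*Z)(e)\| .
\end{equation}
Then $\nu$ is a norm, and it does not change when $Z$ is tensored with the identity on further systems $B_i$. We use three properties.

\begin{enumerate}
\item[(N1)] $\|Z\|\leq\sqrt d\,\nu(Z)$. Indeed, $T(a)=|a\rangle\langle1|$ gives $\|Z|e\rangle\|\leq\nu(Z)$ for unit $e$, and we then argue as after~\eqref{eq:powers}.
\item[(N2)] If $Z$ acts on $AB_S$ and $Z'$ on $AB_{S'}$, where $S\cap S'=\emptyset$, then $\nu(ZZ')\leq\nu(Z)\nu(Z')$. This holds because $T*(ZZ')=(T*Z)*Z'$, and $(T*Z)/\nu(Z)$ is admissible for $Z\neq0$.
\item[(N3)] If $|S|\leq d$ and $Z_i$ acts on $AB_i$, then $\nu\big(\sum_{i\in S}Z_i\big)\leq10d\max_i\|Z_i\|_\times$.
\end{enumerate}
To see (N3), normalize the maximum to one and put $Z=\sum_{i\in S}Z_i$. Lemma~\ref{lem:pointer} gives a POVM $E$ with outcomes $\|y\|\leq10d$ such that $(T*Z)(e)=\int T(y)\otimes E(dy)$. By Naimark's dilation theorem, the norm of this integral is at most $\sup_y\|T(y)\|\leq10d$.

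\begin{lemma}[One block]\label{lem:block}
Let the $X_i$ be as in Theorem~\ref{thm:level}, and let $n\coloneqq|S|\leq d$. Let $U_S(z)$ be the average of $e^{zX_{i_1}}\cdots e^{zX_{i_n}}$ over all orderings $(i_1,\ldots,i_n)$ of $S$. If $\re z\geq0$ and $t\coloneqq d|z|\leq1/60$, then
\begin{equation}
\nu(U_S(z))\leq1+n\re z+2000\,t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $L_i\coloneqq e^{zX_i}-\one$. For $S'\subseteq S$, write $L_{S'}\coloneqq\sum_{i\in S'}L_i$ and $X_{S'}\coloneqq\sum_{i\in S'}X_i$. By~\eqref{eq:powers},
\begin{equation}
\|L_i\|_\times\leq\frac{e^t-1}{d}\leq\frac{1.1\,t}{d},
\qquad
\|L_i-zX_i\|_\times\leq\frac{e^t-1-t}{d}\leq\frac{t^2}{d}.
\end{equation}
So (N3) gives $\nu(L_{S'})\leq11t$ and $\nu(L_S-zX_S)\leq10t^2$. Expanding the products gives
\begin{equation}\label{eq:expansion}
U_S(z)=(\one+zX_S)+(L_S-zX_S)+\sum_{j=2}^n\frac1{j!}\sum_{\substack{i_1,\ldots,i_j\in S\\\text{distinct}}}L_{i_1}\cdots L_{i_j}.
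\end{equation}

We treat the last sum by the standard decoupling argument. Give each element of $S$ one of $j$ colors, independently and uniformly, and let $S_1,\ldots,S_j$ be the color classes. The inner sum in~\eqref{eq:expansion} equals $j^j\,\mathbb E[L_{S_1}\cdots L_{S_j}]$. By (N2) and $j^j/j!\leq e^j$, the term of order $j$ has $\nu$-norm at most $(11et)^j\leq(30t)^j$. Since $30t\leq1/2$, the terms with $j\geq2$ contribute at most $1800t^2$ in total.

It remains to bound $\nu(\one+zX_S)$. Fix an admissible $T$ and a unit vector $a$. Apply Lemma~\ref{lem:pointer} to $X_S|a\rangle$ and project the outcomes onto $a^\perp$. This gives
\begin{equation}
X_S|a\rangle=|a\rangle\otimes R+\int|y\rangle\otimes E(dy),
\end{equation}
where $R=\langle a|X_S|a\rangle$ satisfies $0\leq R\leq n$, and all outcomes satisfy $y\perp a$ and $\|y\|\leq10d$. Hence
\begin{equation}
\big(T*(\one+zX_S)\big)(a)=\frac12\,T(a)\otimes(\one+2zR)+\frac12\int T(a+2zy)\otimes E(dy).
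\end{equation}
From $\sqrt{1+x}\leq1+x/2$ we get $\|\one+2zR\|\leq1+2n\re z+2t^2$ and $\|a+2zy\|\leq1+200t^2$. Thus $\nu(\one+zX_S)\leq1+n\re z+101t^2$. Adding the three contributions proves the lemma.
\end{proof}

We pass from products of exponentials to the sum $\sum_iX_i$ by complex interpolation, in the spirit of the multivariate trace inequalities of~\cite{SBT}.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Partition $\{1,\ldots,k\}$ into $\lceil k/d\rceil$ blocks of size at most $d$. There are at most $2k/d$ blocks, because $k/d\geq\ln2>1/2$. Let $U(z)$ be the product of the operators $U_S(z)$ over the blocks, in a fixed order. This is an entire function with $U(0)=\one$ and $U'(0)=\sum_iX_i$. For imaginary $z$ it is an average of unitaries, and so $\|U(z)\|\leq1$.

Set
\begin{equation}
\tau\coloneqq\sqrt{\frac{\ln d}{8000\,kd}},
\end{equation}
so that $d\tau\leq8000^{-1/2}<1/60$. For $|z|=\tau$ and $\re z\geq0$, properties (N1) and (N2) and Lemma~\ref{lem:block} give
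\begin{equation}
\|U(z)\|\leq\sqrt d\,\exp\big(k\re z+4000\,kd\tau^2\big)=d\,e^{k\re z}.
\end{equation}

Let $\Psi$ be a unit eigenvector of $\sum_iX_i$ for its largest eigenvalue $\lambda_{\max}$, and put $F(z)\coloneqq e^{-kz}\langle\Psi|U(z)|\Psi\rangle$. Consider the half-disc $\{|z|<\tau,\ \re z>0\}$. We have $|F|\leq1$ on its diameter and $|F|\leq d$ on its arc. The bounded harmonic function $\frac2\pi\arg\frac{\tau+iz}{\tau-iz}$ equals zero on the diameter and one on the arc, apart from the two corners. By the two-constants theorem~\cite{Ransford}, $\ln|F|$ is at most $\ln d$ times this function throughout the half-disc. In particular,
\begin{equation}
\ln|F(x)|\leq\frac{4\ln d}{\pi}\arctan\frac x\tau\qquad(0<x<\tau).
\end{equation}
Since $F(x)=1+(\lambda_{\max}-k)x+O(x^2)$, dividing by $x$ and letting $x\to0$ yields
\begin{equation}
\lambda_{\max}-k\leq\frac{4\ln d}{\pi\tau}=\frac{4\sqrt{8000}}{\pi}\sqrt{kd\ln d}\leq114\sqrt{kd\ln d}.
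\end{equation}
This is the claimed bound.
\end{proof}

\subsection{Sharp bound in the output dimension}

For the output dimension we use the coherent-state method of Lieb and Simon~\cite{Lieb,Simon}. Applying it in each irreducible representation, without first purifying $B$, gives the exact constant.

\begin{theorem}[Eigenvalue bound in the output dimension]\label{thm:output}
If $X_{AB}\geq0$ and $h(X)\leq1$, then
\begin{equation}
\lambda_{\max}\Big(\sum_{i=1}^kX_{AB_i}\Big)\leq k+\lfloor m^2/4\rfloor .
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi(U)=U^{\otimes k}$ for $U\in\mathrm U(m)$, with derived representation $d\pi(Y)=\sum_iY_{B_i}$. The sum in the statement is $(\operatorname{id}\otimes d\pi)(X)$. It therefore suffices to bound it on $\cH_A\otimes V$ for each irreducible subspace $V\subseteq\cH_B^{\otimes k}$. The highest weight $\kappa$ of $V$ is a partition of $k$ with at most $m$ parts. By Lemma~\ref{lem:symbol}, on $\cH_A\otimes V$ we have
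\begin{equation}
\sum_iX_{AB_i}=\dim V\int\sum_{j=1}^m\mu_j\,\langle j|U^\dagger XU|j\rangle_B\otimes P_U\,dU,
\qquad\mu_j=\kappa_j+m+1-2j,
\end{equation}
where $\dim V\,P_U\,dU$ is a POVM. Each operator $\langle j|U^\dagger XU|j\rangle_B$ lies between $0$ and $\one_A$, so the integral is bounded above by the sum of the positive $\mu_j$. The sequence $(\mu_j)_j$ decreases, so its positive terms are the first $r$ for some $r$. Their sum is $\sum_{j\leq r}\kappa_j+r(m-r)\leq k+\lfloor m^2/4\rfloor$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Discussion}

Let $k_\star(d,\varepsilon)$ be the least level at which $D_{\EB}(\cN)-D_k(\cN)\leq\varepsilon$ for all channels with input dimension $d$. For $0<\varepsilon\leq1$, Theorem~\ref{thm:main} and Proposition~\ref{prop:identity} below give
\begin{equation}\label{eq:kstar}
\frac{d-1}{e^\varepsilon-1}\leq k_\star(d,\varepsilon)\leq\left\lceil\min\left\{\frac{(d+1)^2}{\varepsilon},\ \frac{114^2\,d\ln d}{\varepsilon^2}\right\}\right\rceil .
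\end{equation}
The first upper bound has the right order in $\varepsilon$ for each fixed $d$. The second has the right order in $d$, up to the logarithm, for each fixed $\varepsilon$. We have not obtained a single bound that is optimal in both variables, and we have not tried to optimize the constant $114$.

\section{Applications}\label{sec:applications}

\subsection{Optimization task}

The programs of~\cite{KW} use $O(\sqrt{\lambda/\varepsilon})$ grid points for accuracy $\varepsilon$, where $\lambda$ must satisfy $\Gamma^{\cN}\leq\lambda\Gamma^{\cM}$. When $\cM$ is a variable, both $\lambda$ and $k$ have to be fixed beforehand. They can be chosen from $d$ and $\varepsilon$ alone.

\begin{corollary}[Parameters for the semidefinite program]
Let $0<\varepsilon\leq1/2$, let $k$ be the upper bound in~\eqref{eq:kstar}, and let $\lambda=d/\varepsilon$. For every channel $\cN_{A\to B}$,
\begin{equation}
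\Big|\inf\big\{D(\cN\Vert\cM):\cM\in\Ext_k,\ \Gamma^{\cN}\leq\lambda\Gamma^{\cM}\big\}-D_{\EB}(\cN)\Big|\leq2\varepsilon .
\end{equation}
\end{corollary}

\begin{proof}
The infimum is at least $D_k(\cN)\geq D_{\EB}(\cN)-\varepsilon$. For the other direction, Lemma~\ref{lem:reduction} at level one and~\eqref{eq:powers} give $\cE_0\in\EB$ with $\Gamma^{\cN}\leq d\,\Gamma^{\cE_0}$. For any $\cM\in\EB$, the channel $(1-\varepsilon)\cM+\varepsilon\cE_0$ is then feasible. By~\eqref{eq:domination}, its objective value is at most $D(\cN\Vert\cM)-\ln(1-\varepsilon)\leq D(\cN\Vert\cM)+2\varepsilon$.
\end{proof}

With this choice, the discretization of~\cite{KW} has $O(\sqrt d/\varepsilon)$ grid points. The output dimension affects the sizes of the matrices, but it affects neither the level nor the grid.

\subsection{Broadcast channels and monogamy}

Theorem~\ref{thm:rate} does not require the systems $B_i$ to be alike, so it applies to every channel with many outputs. The generic form of quantum Darwinism~\cite{BPH,QR} says that most marginals of such a channel are close to measure-and-prepare channels that share one measurement. We show that the \emph{total} error over all outputs is bounded.

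\begin{corollary}[Total error of a common measurement]\label{cor:darwin}
Let $\cN\colon A\to B_1\cdots B_k$ be a channel with marginals $\cN_i$. There are a POVM $(E_x)_x$ on $A$ and states $\sigma_{x,i}$ on $B_i$ such that the channels $\cE_i(\rho)\coloneqq\sum_x\tr[E_x\rho]\,\sigma_{x,i}$ satisfy
\begin{equation}\label{eq:darwin}
\sup_{\rho_{RA}}\sum_{i=1}^k\frac12\big\|(\cN_i-\cE_i)(\rho_{RA})\big\|_1\leq(d+1)^2,
\qquad
\sum_{i=1}^k\frac12\|\cN_i-\cE_i\|_\diamond\leq d(d+1)^2 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal C$ be the compact convex set in Lemma~\ref{lem:duality}. Its elements are the operators $\sum_xE_x^T\otimes\sigma_{x,1}\otimes\cdots\otimes\sigma_{x,k}$, whose marginals are the Choi matrices $\Gamma^{\cE_i}$. In the supremum in~\eqref{eq:darwin} we may restrict to pure inputs. Up to an isometry on the reference, the outputs are then $\omega^{1/2}\Gamma^{\cN_i}\omega^{1/2}$ and $\omega^{1/2}\Gamma^{\cE_i}\omega^{1/2}$ for a state $\omega_A$. Absorbing $\omega^{1/2}$ into the tests, as in~\cite{KW}, turns the supremum into
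\begin{equation}
\max\Big\{\sum_i\tr\big[X_i(\Gamma^{\cN_i}-\Gamma^{\cE_i})\big]:\ 0\leq X_i\leq\omega\otimes\one,\ \omega\text{ a state}\Big\}.
\end{equation}
By the minimax theorem, it suffices to show for each feasible $(\omega,X_1,\ldots,X_k)$ that $X\coloneqq\sum_iX_i$ satisfies
\begin{equation}\label{eq:darwin-dual}
\tr[X\Gamma^{\cN}]\leq\max_{\Gamma\in\mathcal C}\tr[X\Gamma]+(d+1)^2 .
\end{equation}
By continuity we may assume $\omega>0$.

Let $Q$ be Hermitian with $h(X-Q\otimes\one)\leq0$. Apply Theorem~\ref{thm:rate} with $H_0=-\omega^{-1/2}Q\omega^{-1/2}$ and $H_i=\omega^{-1/2}X_i\omega^{-1/2}$. Here $h(H)\leq0$, so $X\leq(Q+(d+1)^2\omega)\otimes\one$. It follows that $\tr[X\Gamma^{\cN}]\leq\tr Q+(d+1)^2$. Taking the infimum over $Q$ and using Lemma~\ref{lem:duality} proves~\eqref{eq:darwin-dual}.

The second inequality in~\eqref{eq:darwin} follows from the first at a maximally entangled input, since the diamond norm is at most the trace norm of the Choi matrix~\cite{Watrous}.
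\end{proof}

In particular, the average error is $O(1/k)$ for fixed $d$. All but at most $d(d+1)^2/\varepsilon$ of the outputs satisfy $\frac12\|\cN_i-\cE_i\|_\diamond\leq\varepsilon$. The exceptional set in the theorem of Qi and Ranard~\cite{QR} has size $\operatorname{poly}(d)/\varepsilon^2$. Their theorem also covers groups of outputs, which Corollary~\ref{cor:darwin} does not address.

Next, recall the robustness of entanglement $\mathsf R(\rho)$~\cite{VT}. It is the least $s\geq0$ such that $\rho+s\sigma$ is separable for some separable state $\sigma$.

\begin{corollary}[Monogamy of the robustness]
Every state on $AB_1\cdots B_k$ satisfies
\begin{equation}
\sum_{i=1}^k\mathsf R(\rho_{AB_i})\leq(d+1)^2 .
\end{equation}
\end{corollary}

\begin{proof}
The number $1+\mathsf R(\rho)$ is the least trace of a separable operator $\tau$ such that $\tau-\rho$ is separable. The dual conic program maximizes $\tr[X\rho]$ over Hermitian $X$ whose expectations in product unit vectors lie in $[0,1]$. There is no duality gap, because $X=\one/2$ is strictly feasible. Let $H_i$ be optimal for $\rho_{AB_i}$. Then Theorem~\ref{thm:rate} gives
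\begin{equation}
\sum_i\big(1+\mathsf R(\rho_{AB_i})\big)\leq\lambda_{\max}\Big(\sum_iH_i\Big)\leq k+(d+1)^2,
\end{equation}
as required.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the following consequence of data processing. Suppose that $\Gamma^{\cN}$ is supported on a projector $\Pi$. On a maximally entangled input, the output of $\cN$ passes the test $\Pi$ with certainty, while that of any $\cE\in\EB$ passes with probability at most $h(\Pi)$. Hence
\begin{equation}\label{eq:projector}
D_{\EB}(\cN)\geq-\ln h(\Pi).
\end{equation}

\subsection{The identity channel}

The first example is a direct consequence of optimal cloning.

\begin{proposition}\label{prop:identity}
The identity channel in dimension $d$ satisfies $D_{\EB}(\operatorname{id})-D_k(\operatorname{id})\geq\ln\big(1+\frac{d-1}k\big)$ for all $k\geq1$.
\end{proposition}

\begin{proof}
The maximally entangled projector has product value $1/d$, so~\eqref{eq:projector} gives $D_{\EB}(\operatorname{id})\geq\ln d$. Each marginal of the optimal $1\to k$ cloner is the channel $\cM(\rho)=\eta\rho+(1-\eta)\tr[\rho]\one/d$ with $\eta=\frac{k+d}{k(d+1)}$~\cite{Werner}. Since $\Gamma^{\operatorname{id}}\leq d\,\one$, we have
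\begin{equation}
\Gamma^{\cM}\geq\Big(\eta+\frac{1-\eta}{d^2}\Big)\Gamma^{\operatorname{id}}=\frac{k+d-1}{kd}\,\Gamma^{\operatorname{id}}.
\end{equation}
By~\eqref{eq:domination}, $D_k(\operatorname{id})\leq\ln\frac{kd}{k+d-1}$.
\end{proof}

The Choi state of this $\cM$ has overlap $\frac1d+\frac{d-1}{kd}$ with the maximally entangled state. So the order $1/k$ cannot be improved in trace distance or diamond distance either.

\subsection{Channels attaining the bound in the output dimension}

Rectangular Young diagrams were used in~\cite{CKMR} for de Finetti lower bounds without side information. Here we take the whole representation as the input of a channel.

\begin{proposition}
Let $m\geq2$, and let $k$ be a positive multiple of $\lfloor m/2\rfloor$. There is a channel $\cN$ with output dimension $m$ such that
\begin{equation}
D_k(\cN)=0,\qquad D_{\EB}(\cN)=\ln\Big(1+\frac{\lfloor m^2/4\rfloor}{k}\Big).
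\end{equation}
\end{proposition}

\begin{proof}
Write $r=\lfloor m/2\rfloor$ and $k=rq$, and note that $r(m-r)=\lfloor m^2/4\rfloor$. Let $\cH_A\subseteq\cH_B^{\otimes k}$ carry the irreducible representation $\pi$ of $\mathrm U(m)$ whose highest weight consists of $r$ entries $q$ followed by zeros. Let $\cN$ output one of the $k$ factors, chosen uniformly at random. Randomly permuting the factors gives an extension, so $\cN\in\Ext_k$ and $D_k(\cN)=0$.

With $E_{jl}\coloneqq|j\rangle\langle l|$, the Choi matrix is
\begin{equation}
\Gamma^{\cN}=\frac1k\sum_{j,l}d\pi(E_{lj})^T\otimes E_{jl}=-\frac1k\,\Omega,
\qquad
\Omega\coloneqq\sum_{j,l}d\bar\pi(E_{lj})\otimes E_{jl}.
\end{equation}
Here $\bar\pi$ is the dual representation. Its highest weight $\beta$ consists of $m-r$ zeros followed by $r$ entries $-q$. By Pieri's rule, the tensor product of $\bar\pi$ with the defining representation has two components, obtained by increasing $\beta_j$ by one for $j=1$ or $j=m-r+1$.

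The quadratic Casimir has the value $\sum_j\beta_j(\beta_j+m+1-2j)$ at highest weight $\beta$, and $2\Omega$ is the Casimir of the tensor product minus those of the two factors. So $\Omega$ equals $\beta_j+1-j$ on the component labeled by $j$. These two values are $0$ and $-(q+m-r)$. Thus $\Gamma^{\cN}=\frac{q+m-r}{k}\,\Pi$ for a projector $\Pi$.

For every unit vector $u\in\cH_B$, the largest eigenvalue of $d\pi(|u\rangle\langle u|)$ is $q$. Hence $h(\Gamma^{\cN})=q/k$, and
\begin{equation}
\frac1{h(\Pi)}=\frac{q+m-r}{q}=1+\frac{r(m-r)}{k}.
\end{equation}
Now~\eqref{eq:projector} gives the lower bound on $D_{\EB}(\cN)$, and Theorem~\ref{thm:main}(c) gives the matching upper bound.
\end{proof}

For a qubit output, the worst-case error is therefore exactly $\ln(1+1/k)$ at every level. For a qutrit output it is exactly $\ln(1+2/k)$.

\section{Conclusion}\label{sec:conclusion}

We have shown that the extendibility hierarchy for the relative entropy of channels converges uniformly over all channels with a given input dimension $d$. Its worst-case error has order $1/k$ at fixed $d$, and a level of order $d\ln d$ gives any fixed accuracy. In terms of the output dimension $m$, a level of order $m^2$ is necessary and sufficient for fixed accuracy.

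The main question left open is the joint dependence on $d$ and $k$. The constant $(d+1)^2$ in Theorem~\ref{thm:rate} cannot be lowered below $d-1$, and we know no example that exceeds $d-1$. If $d-1$ is the true constant, then the identity channel is the worst case at every level, and the robustness of entanglement obeys $\sum_i\mathsf R(\rho_{AB_i})\leq d-1$. A smaller step would be to remove the logarithm from Theorem~\ref{thm:level}.

\appendix[Technical lemmas]
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{lem:duality}
Let $\mathcal C$ be the set of fully separable operators $\Gamma$ on $AB_1\cdots B_n$ with $\tr_{B_1\cdots B_n}\Gamma=\one_A$. For every Hermitian $X$,
\begin{equation}
\max_{\Gamma\in\mathcal C}\tr[X\Gamma]=\inf\big\{\tr Q:\ Q=Q^\dagger\text{ acts on }A,\ h(X-Q\otimes\one)\leq0\big\}.
\end{equation}
For $n=1$, the set $\mathcal C$ consists of the Choi matrices of the entanglement-breaking channels.
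\end{lemma}

\begin{proof}
The dual of the fully separable cone consists of the Hermitian operators that are nonnegative on product vectors. The two sides are therefore dual conic programs. The set $\mathcal C$ is nonempty and compact, and a large multiple of $\one_A$ is strictly feasible on the right. Slater's condition gives equality.
\end{proof}

The next lemma uses a pointer coupled linearly to a sum of local observables. Sinha~\cite{Sinha} used such measurements for dimension-independent shadow tomography, observing that their back-action is a mixture of product unitaries. We take a compactly supported pointer, which bounds every outcome, and we remove the bias by iteration.

\begin{lemma}\label{lem:pointer}
Let $Z_i$ act on $AB_i$ with $\|Z_i\|_\times\leq1$ for $1\leq i\leq n$, and let $a\in\cH_A$ be a unit vector. There is a POVM $E$ on $B_1\cdots B_n$, with outcomes in $\{y\in\cH_A:\|y\|\leq2n+8d\}$, such that
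\begin{equation}\label{eq:pointer}
\sum_{i=1}^nZ_i|a\rangle=\int|y\rangle\otimes E(dy).
\end{equation}
\end{lemma}

\begin{proof}
Identify $\cH_A$ with $\mathbb R^{2d}$, with inner product $p\cdot y=\re\langle p|y\rangle$. Call $Y=\sum_iY_i$ a \emph{normalized sum} if each $Y_i$ is a real-linear map from $\mathbb R^{2d}$ to the Hermitian operators on $B_i$ with $\|Y_i(p)\|\leq\|p\|$. We claim that every normalized sum can be written as
\begin{equation}\label{eq:half}
Y(\theta)=\int(\theta\cdot y)\,E_0(dy)+\frac12Y'(\theta)\qquad(\theta\in\mathbb R^{2d}),
\end{equation}
where $Y'$ is a normalized sum and $E_0$ is a POVM supported in the ball of radius $n+4d$.

Let $R=4d$, and let $\psi(x)$ be proportional to $\max\{R^2-\|x\|^2,0\}$, normalized in $L^2(\mathbb R^{2d})$. We use the unitary Fourier transform with kernel proportional to $e^{-ip\cdot x}$. Substituting $s=\|x\|^2/R^2$ gives
\begin{equation}\label{eq:momentum}
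\int\|p\|^2|\hat\psi(p)|^2\,dp=\int\|\nabla\psi\|^2\,dx
=\frac{4\int_0^1s^d\,ds}{R^2\int_0^1s^{d-1}(1-s)^2\,ds}
=\frac{2d(d+2)}{R^2}\leq\frac14,
\end{equation}
where the last step uses $d\geq2$.

Define a matrix-valued $L^2$ function $\Phi$ by $\hat\Phi(p)=\hat\psi(p)e^{-iY(p)}$, and put $E_0(dy)\coloneqq\Phi(y)^\dagger\Phi(y)\,dy$. This is a POVM by Plancherel's theorem. The function $\hat\Phi$ extends to an entire function on $\mathbb C^{2d}$. Since $\|e^{-iY(p)+Y(q)}\|\leq e^{\|Y(q)\|}\leq e^{n\|q\|}$ for real $p$ and $q$, we have
\begin{equation}
\|\hat\Phi(p+iq)\|\leq Ce^{(R+n)\|q\|}
\end{equation}
for some constant $C$. By the Paley--Wiener--Schwartz theorem~\cite[Thm.~7.3.1]{Hormander}, such a bound forces $\Phi$ to be supported in the ball of radius $R+n$.

Multiplication by $\theta\cdot y$ corresponds to the derivative $i\partial_\theta$ of the Fourier transform. When this derivative falls on $\hat\psi$, it contributes $\int(\theta\cdot x)\psi(x)^2dx=0$. By Duhamel's formula, and because different $Y_i$ commute, we obtain
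\begin{equation}
\int(\theta\cdot y)\,E_0(dy)=\int\hat\Phi^\dagger\,i\partial_\theta\hat\Phi\,dp=\sum_i\tilde Y_i(\theta),
\end{equation}
where
\begin{equation}
\tilde Y_i(\theta)\coloneqq\int|\hat\psi(p)|^2\int_0^1e^{isY_i(p)}\,Y_i(\theta)\,e^{-isY_i(p)}\,ds\,dp .
\end{equation}
The conjugation changes $Y_i(\theta)$ by at most $2s\|p\|\|\theta\|$ in norm. By~\eqref{eq:momentum} and the Cauchy--Schwarz inequality, $\|Y_i(\theta)-\tilde Y_i(\theta)\|\leq\|\theta\|/2$. So~\eqref{eq:half} holds with $Y_i'=2(Y_i-\tilde Y_i)$.

Iterating~\eqref{eq:half} produces POVMs $E_j$ on the same ball such that
\begin{equation}
Y(\theta)=\sum_{j\geq0}2^{-j-1}\int(\theta\cdot2y)\,E_j(dy).
\end{equation}
Let $E$ be the POVM that chooses $j$ with probability $2^{-j-1}$, measures $E_j$, and doubles the outcome. Its outcomes have norm at most $2n+8d$, and $Y(\theta)=\int(\theta\cdot y)E(dy)$.

Finally, take $Y_i(\theta)$ to be the Hermitian part of $\langle\theta|Z_i|a\rangle$. The last identity, used for $\theta$ and $i\theta$, gives $\sum_i\langle\theta|Z_i|a\rangle=\int\langle\theta|y\rangle E(dy)$ for all $\theta$. This is~\eqref{eq:pointer}.
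\end{proof}

The last lemma is the known upper-symbol formula for the generators of $\mathrm U(m)$. For $m=2$ it is the familiar replacement of the spin $J$ by $J+1$~\cite{Lieb}. We include a proof for completeness.

\begin{lemma}\label{lem:symbol}
Let $\pi$ be an irreducible unitary representation of $\mathrm U(m)$ on $V$, with highest weight $\kappa$. Let $P$ project onto a highest weight vector, and let $P_U\coloneqq\pi(U)P\pi(U)^\dagger$. With respect to normalized Haar measure, $\dim V\int P_U\,dU=\one_V$, and for every $m\times m$ matrix $Y$,
\begin{equation}
d\pi(Y)=\dim V\int\sum_{j=1}^m(\kappa_j+m+1-2j)\,\langle j|U^\dagger YU|j\rangle\,P_U\,dU .
\end{equation}
\end{lemma}

\begin{proof}
The first identity is Schur's lemma. Write $Y^U\coloneqq U^\dagger YU$ and $E_{jl}\coloneqq|j\rangle\langle l|$. Let $\partial_{lj}$ be the complexified left-invariant vector field associated with $E_{lj}$. Then
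\begin{equation}
\partial_{lj}P_U=\pi(U)[d\pi(E_{lj}),P]\pi(U)^\dagger,\qquad\partial_{lj}Y^U=[Y^U,E_{lj}].
\end{equation}
The highest weight property gives $d\pi(E_{jj})P=\kappa_jP$, and $d\pi(E_{jl})P=0=P\,d\pi(E_{lj})$ for $j<l$. Hence
\begin{equation}\label{eq:symbol-step}
d\pi(Y)P_U=\sum_j\kappa_jY^U_{jj}P_U+\sum_{j<l}Y^U_{lj}\,\partial_{lj}P_U .
\end{equation}
Since $\partial_{lj}Y^U_{lj}=Y^U_{ll}-Y^U_{jj}$, integration by parts replaces the last sum with
\begin{equation}
\sum_{j<l}(Y^U_{jj}-Y^U_{ll})P_U=\sum_j(m+1-2j)Y^U_{jj}P_U
\end{equation}
under the Haar integral. Integrating~\eqref{eq:symbol-step} and multiplying by $\dim V$ proves the formula.
\end{proof}

\end{document}
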